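# Characterizing Random Serial Dictatorship via Support Efficiency and Obvious Strategyproofness

Claude

*Autonomous unpublished manuscript*

Consider $n$ agents with strict preferences over $n$ houses. Equal treatment of equals, support efficiency, and localizedness are known to single out random serial dictatorship (RSD) exactly when $n\le4$. We prove that the characterization holds for every $n$ once localizedness is strengthened to obvious strategyproofness. The fairness and efficiency axioms, as well as the conclusion, refer only to individual assignment probabilities. This answers a question of Miyashita, Nakamura, and Okamoto (2026) for markets with as many houses as agents. We also show that the rules satisfying the three original axioms form a polytope of dimension $n!^{\,n-3+o(1)}$.

## 1 Introduction

In the assignment problem, each of $n$ agents ranks $n$ houses and has to receive one of them. RSD orders the agents uniformly at random and lets them pick in turn. It is strategyproof, *ex post* efficient, and gives agents with the same ranking the same lottery. Bogomolnaia and Moulin (2001) showed that these properties determine its assignment probabilities when $n=3$.

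Brandt, Greger, and Romen (2023) relaxed two of the axioms to support efficiency and localizedness, which turns uniqueness into a question about the rank of a matrix. They stated uniqueness for $n\le5$, but later withdrew the supporting computation. Basteck and Ehlers (2025) proved that even the unrelaxed axioms admit other rules for all $n\ge5$. Ben Zaquen and Holzman (2026) settled all remaining market sizes, including an analytic proof for $n=4$. They also showed that several further axioms fail to restore uniqueness in large markets.

The characterizations known for all $n$ impose conditions on lotteries over complete assignments. Basteck (2025) uses a monotonicity axiom for such lotteries. Pycia and Troyan (2026) combine obvious strategyproofness (Li, 2017) with efficiency and symmetry. Miyashita, Nakamura, and Okamoto (2026) weaken symmetry to the requirement that exchanging the houses of two equal agents preserves the probability of each complete assignment. They leave open, even with as many houses as agents, whether ordinary equal treatment of equals suffices to determine the assignment probabilities.

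We show that it does with $n$ agents and $n$ houses, and that support efficiency is enough (Theorem 1). Section 2 introduces the axioms. Section 3 gives a linear space that contains $f-\mathit{RSD}$ for every support efficient and obviously strategyproof rule $f$. Section 4 shows that the equal treatment constraints have full rank on this space. Section 5 determines the nullity of the matrix of Brandt et al. up to a factor $2^{O(n)}$ (Theorem 2). No proof relies on a computer.

## 2 Preliminaries

Let $N$ be the set of agents and $H$ the set of houses, with $|N|=|H|=n$. Let $\mathcal L$ be the set of strict rankings of $H$. A *profile* is a tuple $R=(t_i)_{i\in N}\in\mathcal L^N$. An *assignment rule* $f$ maps profiles to bistochastic matrices, whose rows correspond to agents.

We write $M+x$ and $M-x$ for adding and removing an element, and $\mathrm{top}_t(M)$ for the best house of $M$ under $t$. Let $\chi_{M,x}(t)=1$ if $\mathrm{top}_t(M)=x$, and $0$ otherwise. The symbol $(y,x)$ stands for any ranking that begins with $y$ followed by $x$.

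**Definition 1.** A rule satisfies *equal treatment of equals* if agents with equal rankings have equal rows. It is *support efficient* if each entry vanishes whenever the corresponding entry of RSD does. It is *localized* if an agent who swaps two adjacent houses does not change her probability for any other house.

For inductive arguments, we consider *markets* $(A,M)$ with $A\subseteq N$, $M\subseteq H$, and $|A|=|M|$. Agents still rank all of $H$. For a deterministic rule $g$ on a market, $g_i(R)$ is the house of agent $i$.

**Definition 2.** A deterministic rule $g$ is *obviously strategyproof* (OSP) if there is a finite tree of product sets with root $\mathcal L^A$ such that:

- $g$ is constant on each leaf;
- the children of an inner node $T$ arise by partitioning one factor $T_i$;
- if this partition separates $t$ from $t'$, then $t$ weakly prefers $g_i(t,R_{-i})$ to $g_i(t',R'_{-i})$ for all $R_{-i},R'_{-i}\in T_{-i}$.

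An assignment rule is OSP if it is a convex combination of deterministic OSP rules.

This covers all rules implementable by finite OSP mechanisms in the sense of Li (2017), because such mechanisms may be assumed to have perfect information and to randomize only at the root (Pycia and Troyan, 2023b). RSD is OSP. Intersecting the tree with a product set shows that restrictions of OSP rules are OSP.

A deterministic OSP rule is strategyproof. Hence agent $i$ receives the best house in her *menu* $m_i(R_{-i})=\{g_i(t,R_{-i}):t\in\mathcal L\}$. The next lemma follows from Pycia and Troyan (2023b) and is a version of Property (D) of Miyashita et al. (2026).

**Lemma 1.** *If $g$ is a deterministic OSP rule and $S$ is a nonempty product set, then there are $i$ and $t\in S_i$ such that $g_i(t,\cdot)$ is constant on $S_{-i}$.*

*Proof.* Call $t\in\mathcal L$ *undetermined* for $i$ at a node $T$ if $g_i(t,\cdot)$ is not constant on $T_{-i}$. This means $\mathrm{top}_t(O)\notin C$, where $O$ and $C$ are the union and intersection of $i$'s menus on $T_{-i}$.

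Suppose that $T_i$ contains all undetermined rankings. Two of them with the same top $y$ in $O$ are not separated at $T$, since otherwise both would always receive $y$. Now let $y,y'\in O\setminus C$ be distinct, and suppose that $(y,y')$ and $(y',y)$ are separated. Then both always receive $y$ or $y'$. The latter sometimes receives $y$, so the former always does, a contradiction. Thus no two undetermined rankings are separated.

The set of undetermined rankings only shrinks down the tree. By induction, every $T_i$ contains all or none of them, and they are never separated. The last node containing $S$ is a leaf or separates two rankings in some $S_i$. Either way, the claim follows. ∎

**Definition 3.** A deterministic rule on $(A,M)$ is *admissible* if it is OSP and, whenever $i$ receives $x$ and $k$ other agents rank $x$ first, $i$ prefers $x$ to at least $k$ houses of $M$.

Every outcome of a serial dictatorship meets the second condition. Hence a support efficient OSP rule is a convex combination of admissible rules. By letting $i$ rank the houses outside her menu first and $x$ next, we see that the condition is equivalent to the following.

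**(E)** If $x\in m_i(R_{-i})$ and $k$ other agents rank $x$ first, then $|m_i(R_{-i})|>k$.

## 3 A linear algebraic view on obvious strategyproofness

Fix a market $(A,M)$. For a sequence $\pi$ of distinct agents, let $[\pi]$ be the rule in which these agents pick in order and RSD is applied to the rest.

Take distinct agents $i,j,l_1,\dots,l_p$ and distinct houses $x,h_1,\dots,h_p\in M$, where $p\ge0$. Put $M_s=M\setminus\{x,h_1,\dots,h_{s-1}\}$. The corresponding *switch of length $p$* is the matrix-valued function
$$\chi_{M,x}(t_i)\,\chi_{M,x}(t_j)\prod_{s=1}^p\chi_{M_s,h_s}(t_{l_s})\cdot\big([i,j,l_1,\dots,l_p]-[j,i,l_1,\dots,l_p]\big).$$

A set $B\subseteq A$ *can leave* $M'\subseteq M$ at $R_B$ if there is a bijection $B\to M\setminus M'$ under which every agent prefers her house to all of $M'$. A *test* for $(B,M')$ is a real function of $R_B$ that vanishes whenever $B$ cannot leave $M'$. We allow $B=\emptyset$.

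Let $\mathcal G(A,M)$ be the span of all products of a test for some $(B,M')$ and a switch on $(A\setminus B,M')$, padded with zeros. Let $\mathcal G_0(A,M)$ be the subspace obtained from switches of length $0$. A test for $(B,M')$ times an element of $\mathcal G(A\setminus B,M')$ lies in $\mathcal G(A,M)$, and likewise for $\mathcal G_0$.

For every $\pi$, we have $[\pi]-\mathit{RSD}\in\mathcal G_0(A,M)$. Indeed, if $\pi$ begins with $i$, then fixing $t_i$ and using induction on $|A|$ gives $[\pi]-[i]\in\mathcal G_0$. Moreover, $[i,j]-[j,i]$ is a sum of switches of length $0$, and RSD is the average of the rules $[i]$.

We write $\equiv$ for equality modulo $\mathcal G(A,M)$.

**Proposition 1.** *Every admissible rule $g$ satisfies $g\equiv\mathit{RSD}$.*

The proof is by induction on $|A|$ and occupies the rest of this section. The case $|A|=1$ is trivial, so fix an admissible $g$ with $|A|\ge2$. The analysis of passing and lurking agents goes back to Bade and Gonczarowski (2017), and Miyashita et al. (2026) use a similar passing process. We derive what we need directly because our efficiency assumption differs from theirs.

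### 3.1 Removing agents

Let $\pi$ be an order of a nonempty set $B\subseteq A$, and fix $R_B$. The induction hypothesis yields the following.

**(R)** If the agents in $B$ receive the same houses as under $[\pi]$ whatever the others report, then $\mathbf 1_{R_B}\,g\equiv\mathbf 1_{R_B}[\pi]$.

This holds because the rule induced on the other agents has the same menus as $g$, and is thus admissible by (E). We also need a variant in which one more agent is restricted.

**Lemma 2.** *Let $M'$ be the set of houses left after $B$ has picked in order $\pi$. Let $l\notin B$, $z\in M\setminus M'$, $F=M'+z$, and $C\subsetneq F$. Let $S$ consist of the profiles that extend $R_B$ and satisfy $\mathrm{top}_{t_l}(F)\notin C$. Suppose that, throughout $S$, the agents in $B$ receive the same houses as under $[\pi]$ and $C\subseteq m_l$. Then $\mathbf 1_S\,g\equiv\mathbf 1_S[\pi,l]$.*

*Proof.* Suppose $z\in C$. For $y\in F\setminus C$, agent $l$ does not receive $z$ when reporting $(y,z)$, so she receives $y$. Thus $F\subseteq m_l$, and on $S$ she receives her best house in $M'$. Apply (R) to $B+l$ for each of her rankings.

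Suppose $z\notin C$. Moving a house outside $M'$ to the top of $t_l$ keeps a profile in $S$. Hence, on $S$, all agents outside $B$ have menus contained in $M'$. Define $g'$ on $(A\setminus B,M')$ to equal $g$ on $S$, and a fixed serial dictatorship $d$ beginning with $l$ elsewhere.

First asking $l$ whether her top in $F$ lies in $C$ shows that $g'$ is OSP. The efficiency condition holds on $S$ by (E) and elsewhere by the choice of $d$. By induction, $\mathbf 1_{R_B}(g'-d)\equiv0$. This function vanishes outside $S$. Finally, for each $t_l$, the picks of $d$ after $l$ can be replaced by RSD modulo $\mathcal G_0$. ∎

### 3.2 Passing and lurking

A *state* gives each agent $l$ disjoint sets of houses $C_l$ and $Y_l\ne\emptyset$. With $O_l=C_l\cup Y_l$ and $S_l=\{t:\mathrm{top}_t(O_l)\in Y_l\}$, we require
$$C_l\subseteq m_l(R_{-l})\subseteq O_l\quad\text{for all }R_{-l}\in S_{-l}.$$
A house is *guaranteed* to $l$ if it lies in all of these menus, and *possible* for $l$ if it lies in at least one. Initially, $C_l=\emptyset$ and $Y_l=M$ for all $l$. Agent $l$ *lurks* $y$ if $Y_l=\{y\}$.

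A *simple move* of $l$ transfers one guaranteed house from $Y_l$ to $C_l$. A *full move* transfers all guaranteed houses and deletes all impossible ones. A move discards some rankings from $S_l$. Each of them always receives its top in the new $O_l$, which lies in the new $C_l$. A move is *final* if it empties $Y_l$.

An agent *can move* if her full move discards a ranking. By Lemma 1, some agent can always move. If a lurker can move, her move is final.

If $y\in Y_l$ and $x\in C_l$, then $(y,x)\in S_l$, and this report *confines* $l$ to $\{y,x\}$. If $y\in Y_l$ is guaranteed to $l$, she can be confined to $\{y\}$. Confining more than $r$ agents to $r$ houses is impossible. We use four further facts.

**(F1)** *If some $x\in C_l$ goes to another agent at $(t,R_{-l})$ for all $t\in S_l$, then $m_l(R_{-l})=O_l$.* To see this, use the reports $(y,x)$ with $y\in Y_l$.

**(F2)** *If no other agent lurks $y$, then $y$ is possible for $l$.* The others can all rank $y$ last. If $l$ ranks it first, she then receives it by Definition 3. In particular, a house is deleted from $O_l$ only when another agent already lurks it.

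**(F3)** *If $x$ is guaranteed to $l$ and lies in no $C_k$ with $k\neq l$, then all houses are possible for $l$.* The others can all rank $x$ first, so (E) applies.

**(F4)** *Let $O_i=M$, and suppose that all rankings discarded by a move of $l\ne i$ receive houses in $C_i$. Then the move creates no new guarantee for $i$, and it is not final unless all of $M$ is guaranteed to $i$.* Indeed, by (F1), $m_i=M$ at every discarded $R_{-i}$.

**Lemma 3.** *Some sequence of simple moves by at most two agents leads to a state with a lurker.*

*Proof.* While there is no lurker, some simple move is available by Lemma 1 and (F2). Suppose that two agents $i,j$ have moved, neither can move again, and there is still no lurker. Let $C_i,Y_i,C_j,Y_j$ denote their sets at this point. Continue with arbitrary simple moves until a lurker appears. The first of these is made by a third agent $k$ and transfers a house $x_k$. We derive a contradiction in each of three cases.

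*Case 1: $Y_i\subseteq Y_j$, or vice versa.* Every agent's set $Y$ contains $Y_i$, so there is a first move that transfers some $y\in Y_i$. Let $l$ make it. By (F4), $l\ne i$. One of $j,k$ differs from $l$ and has already transferred some $z\in C_i$. Confine this agent and $i$ to $\{y,z\}$, and $l$ to $\{y\}$.

*Case 2: $Y_i\cap Y_j=\emptyset$.* There is a first move that transfers a house of $Y_i\cup Y_j$, say $y\in Y_i$. By (F4), the mover $l$ is neither $i$ nor $j$. Take $y'\in Y_j$. Confine $i$ and $j$ to $\{y,y'\}$, and $l$ to $\{y\}$.

*Case 3: there are $x_i\in C_i\cap Y_j$, $x_j\in C_j\cap Y_i$, and $y\in Y_i\cap Y_j$.* If $x_k\in C_i\cup C_j$, then $i$ and $j$ can both be confined to one of $\{x_k,y\}$, $\{x_k,x_i\}$, $\{x_k,x_j\}$, and $k$ to $\{x_k\}$. So $x_k\in Y_i\cap Y_j$.

After the move of $k$, every set $Y$ contains at least two of $x_i,x_j,x_k$. Consider the next move that transfers one of them, say $x_o$, made by $l\ne o$. Choose $o'\in\{i,j,k\}\setminus\{o,l\}$. Confine $o$ and $o'$ to $\{x_o,x_{o'}\}$, and $l$ to $\{x_o\}$. ∎

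**Lemma 4.** *In the state given by Lemma 3, let $i$ lurk $h$, and suppose that $h$ is not guaranteed to $i$. Then nonfinal moves of other agents lead to a state in which:*

*(a) all of $M$ is guaranteed to some agent $\tau\ne i$;*

*(b) the agents other than $i,\tau$ who have moved can be listed as $l_1,\dots,l_p$ with $p\geq0$, so that $O_{l_1}=M-h$ and, for $s<p$, agent $l_s$ lurks a house $h_s$ and $O_{l_{s+1}}=O_{l_s}-h_s$.*

*Proof.* Note that $C_i=M-h$. Let agents other than $i$ make full moves while they can, stopping as soon as $h$ is guaranteed to one of them. By (F4), no move is final and $h$ does not become guaranteed to $i$.

*Some agent is guaranteed $h$ at the end.* Suppose not. Then only $i$ can move, so $h$ is impossible for her. By (F2), another agent $l$ lurks $h$. Fix a profile of the current state. Agent $i$ receives her best house $x_0$ in $C_i$. If $x_r$ is lurked by an agent $k_r$, then $k_r$ does not receive it, and so she receives her best house $x_{r+1}$ in $C_{k_r}$.

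None of these houses is $h$. They are distinct, because distinct houses have distinct lurkers. The sequence therefore ends with a house $z$ that nobody lurks, and $z\in C_l$ by (F2). The sequence does not depend on $t_l\in S_l$, so $h\in m_l$ by (F1). Thus $h$ is guaranteed to $l$, a contradiction.

Stop in the state where $h$ is first guaranteed to some $\tau\ne i$. By (F3), all houses are possible for $\tau$.

*Proof of (a).* Suppose that (a) fails. Let $\tau$ make a full move, so that $O_\tau=M$, $h\in C_\tau$, and $Y_\tau\neq\emptyset$. Then let the agents other than $i,\tau$ make full moves while they can.

Both $i$ and $\tau$ can be confined to $\{h,y\}$ for any $y\in Y_\tau$. Hence all rankings discarded by the other agents receive houses in $C_i\cap C_\tau$, and $h$ enters none of their sets $C_k$. By (F4), these moves are not final and give $\tau$ no new guarantee. By (F3), all houses remain possible for $\tau$. In the end, therefore, only $i$ can move.

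If $h$ were now guaranteed to $i$, then all of $M$ would be guaranteed to $\tau$ by (F1). So $h$ is impossible for $i$, and some $l\notin\{i,\tau\}$ lurks $h$. Fix $y\in Y_\tau$. Confinement to $\{h,y\}$ shows that
$$\text{no lurker }k\ne i\text{ of }h\text{ has }y\in C_k.\tag{$*$}$$
Thus $y\notin O_l$, so $y$ is lurked. Let $x$ be the first house other than $h$ to have been lurked, say by $k'$. Then $C_{k'}\supseteq M\setminus\{h,x\}$ by (F2). By (F3) applied to $i$, we have $x\in C_k$ for some $k\ne i$.

If $Y_k$ contained some $y'\neq h$, we could confine $k$ and $k'$ to $\{x,y'\}$, while $i$ receives $x$ by reporting $(h,x)$. So $k$ lurks $h$. Hence $k\ne\tau$, and $(*)$ gives $x\ne y$ and thus $k'\ne\tau$. Now confine $i$ and $k$ to $\{h,x\}$, $k'$ to $\{x,y\}$, and $\tau$ to $\{y,h\}$. These are four agents and three houses, a contradiction.

*Proof of (b).* Return to the state in which we stopped. If $h\in C_\tau$, then no move was made after Lemma 3, and $p=0$. Otherwise, $\tau$ can be confined to $\{h\}$, in which case $i$ receives any $x\ne h$ by reporting $(h,x)$. Consequently, no other agent can be confined to a pair containing $h$, and no two other agents can be confined to the same pair.

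List the other agents who have moved by the time of their last move. The first restriction gives $O_{l_s}\subseteq M-h$. The second shows that, for $r\ne s$, the set $O_{l_s}$ lies inside $C_{l_r}$ or inside $Y_{l_r}$. Otherwise, some edge of the complete bipartite graph between $C_{l_s}$ and $Y_{l_s}$ would join these two sets. We use this only when $O_{l_s}\subseteq O_{l_r}$, which is what the edge argument requires.

Lurkers do not move again, and $i$ and $\tau$ can only lurk $h$. So (F2) gives $O_{l_1}=M-h$. Suppose that the claim holds up to $O_{l_s}$, where $s<p$. Since $|O_{l_{s+1}}|\ge2$, the preceding observation for $r=1,\dots,s$ in turn gives $O_{l_{s+1}}\subsetneq O_{l_s}$. By (F2), a missing house must be lurked by $l_s$. ∎

*Proof of Proposition 1.* First suppose that there is a sequence of simple moves by two agents $i,j$ whose last move is final. Consider the profiles discarded when $i$ transfers $x$. For each fixed $t_i$, Lemma 2 with $F=M$, $z=x$, and $C=C_j$ allows us to replace $g$ by $[i,j]$ there. Likewise, we may use $[j,i]$ on profiles discarded by $j$.

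These two rules differ only when $i$ and $j$ have the same top in $M$. All profiles with a given common top are discarded by the same move. So the resulting rule is $[j,i]$ plus a sum of switches of length $0$, and $g\equiv\mathit{RSD}$.

In general, apply Lemma 3. If the lurker $i$ is guaranteed her house $h$, we are in the case just treated. Otherwise, let $S$ be the product set of the state in Lemma 4, and let $L=(l_1,\dots,l_p)$. Define $g^*$ to equal $g$ outside $S$, and on $S$ a serial dictatorship whose order begins with $i,\tau,L$.

On $S$, the rule $g^*$ gives $h$ to $i$, and gives $\tau$ her best house in $M-h$. Each $l_s$ picks from $O_{l_s}$ with one house missing. So every agent $l$ receives a house in $O_l$ that she weakly prefers to all of $C_l$. Therefore the splits made by the moves leading to $S$ satisfy the condition in Definition 2 for $g^*$. We attach the tree of $g$ to the discarded sets and the tree of the serial dictatorship to $S$. This shows that $g^*$ is OSP, and hence admissible.

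The simple moves of Lemma 3 remain valid for $g^*$, and afterwards $h$ is guaranteed to $i$. By the first case, $g^*\equiv\mathit{RSD}$.

Under $g$ on $S$, agent $\tau$ receives her top in $M$. Then each of $i,l_1,\dots,l_{p-1}$ in turn finds exactly one house of her set $O$ taken by her predecessors in this order. If it is her lurked house, she receives her best house in $C$. Otherwise, she receives the lurked house by (F1). Applying Lemma 2 to $l_p$, or (R) if $p=0$, gives
$$g-g^*\equiv\mathbf 1_S\big([\tau,i,L]-[i,\tau,L]\big).$$
The right side vanishes unless the top of $\tau$ in $M$ is $h$. It is zero if $h\in C_\tau$. Otherwise, it is a sum of switches, one for each $h_p\in Y_{l_p}$, or a single switch if $p=0$. ∎

## 4 Showing that the equal treatment constraints have full rank

Throughout this section, $n\ge3$ and $D\in\mathcal G(N,H)$ satisfies equal treatment of equals. We show that $D=0$.

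Let $V_r\subseteq\mathbb R^{\mathcal L}$ be the span of the $\chi_{M,x}$ with $|M|\le r$, and let $V=V_n$. The space $V_1$ consists of the constants. Let $I_M$ be the space of functions that vanish on all rankings whose first house lies in $M$. A test for $(B,M)$ lies in $I_M$ as a function of each argument.

An *$r$-probe* is a linear functional on $\mathbb R^{\mathcal L}$ that vanishes on $V_r$. To *probe* an agent is to apply such a functional to her argument. We abbreviate small sets by listing their elements, and write $\langle xab\rangle$ for the indicator of $x\succ a\succ b$. Thus $\langle xab\rangle=\chi_{ab,a}-\chi_{abx,a}$.

Part (a) of the next lemma is the Möbius inversion familiar from random utility theory (Falmagne, 1978).

**Lemma 5.**

*(a) $V/V_1$ is the direct sum of spaces $V_M$ with $|M|\ge2$. The space $V_M$ is generated by the $\chi_{M,x}$, whose only relation is that they sum to zero.*

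*(b) $I_M\cap V_{|M|}=\{0\}$. Hence a function that lies in $I_M$ in each argument, and vanishes whenever all arguments are $|M|$-probed, is zero.*

*(c) The functions $\langle xab\rangle$ and $\langle xba\rangle$ with $x\notin\{a,b\}$ form a basis of $I_{ab}\cap V_3$.*

*Proof.* Suppose that $\sum\alpha_{M,x}\chi_{M,x}$ is constant. Take a ranking whose final segment is a set $F$ headed by $x,y$, and swap $x$ and $y$. This gives $\sum_{\{x,y\}\subseteq M\subseteq F}(\alpha_{M,x}-\alpha_{M,y})=0$. Induction on $F$ proves (a).

Let $\varphi\in V\cap I_M$ and $a\in M$. Moving $a$ to the top turns $\varphi$ into zero. It turns each $\chi_{M',x}$ with $a\in M'$ into a constant and leaves the others unchanged. So $\varphi$ only has components in spaces $V_{M'}$ with $M'\supseteq M$. If $\varphi\in V_{|M|}$, it is thus a function of $\mathrm{top}(M)$, and hence zero. The rest of (b) follows because tensor products of injective maps are injective.

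The functions in (c) lie in $I_{ab}$ and, modulo $V_2$, form a basis of $\bigoplus_xV_{abx}$. Together with the preceding paragraph, this proves (c). ∎

### 4.1 Eliminating long switches

**Lemma 6.** *$D\in\mathcal G_0(N,H)$.*

*Proof.* Summing a switch of length $p\geq1$ over $h_p\in M_p$ gives a switch of length $p-1$ modulo $\mathcal G_0$. We may therefore distinguish one house in each set, and represent $D$ using only switches in which $h_p$ is not the distinguished house of $M_p$. Exchanging $i$ and $j$ negates a switch, so we collect the tests into coefficients $\varphi_{ij}=-\varphi_{ji}$.

Suppose that a switch of positive length has a nonzero coefficient. Choose one with $|M_p|$ minimal and, subject to this, $|M|$ maximal. Denote its data by $B,M,i,j,x,l_s,h_s$. Note that $|M_p|\ge2$.

Apply arbitrary $|M|$-probes to $B$. To each $l_s$, apply a functional supported on rankings with $x$ first. By Lemma 5(a) for $H-x$, we can choose it to have value $1$ on $\chi_{M_s,h_s}$, and to vanish on constants and on all $\chi_{M',y}$ with $M'\ne M_s$. For $s=p$, let it also vanish on $\chi_{M_p,y}$ for the other nondistinguished houses $y$.

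Consider a term of $D$, with primed data, whose column $x$ survives. Then $x\in M'$, so no $l_s$ belongs to $B'$. Column $x$ of a serial dictatorship does not depend on the lower part of a ranking with $x$ first. So each $l_s$ must occur in a factor $\chi_{M'_r,h'_r}$ with $M'_r=M_s$.

By our choice, $l_p$ occurs in the last such factor, and $|M'|\le|M|$. But $M'\supseteq M_1+x=M$. Hence $M'=M$, $x'=x$, and the agents $l_s$ and houses $h_s$ of both terms agree. In column $x$, every agent outside $B'$ enters through a function in $V_{|M|}$. So $B\subseteq B'$, and thus $B'=B$.

For each unprobed agent $k$, the entry $(k,x)$ has therefore become
$$\chi_{M,x}(t_k)\sum_{k'}\varphi_{kk'}\,\chi_{M,x}(t_{k'}),$$
where the sum runs over the other unprobed agents and the coefficients have been probed. Give $i$ and $j$ the same ranking with $x$ first. Give all other unprobed agents a different top in $M$. Equal treatment yields $\varphi_{ij}=\varphi_{ji}$, so the probed coefficient is zero. By Lemma 5(b), $\varphi_{ij}=0$, a contradiction. ∎

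### 4.2 A flow representation

Let $u_h$ be the unit vector of house $h$. We claim that there are tests $q_k(B,M)$ and $c_{kl}(B,M,x)$ for $(B,M)$, indexed by $k,l\notin B$ and $x\in M$, with the following properties. First, $c_{kl}=-c_{lk}$ and $\sum_xc_{kl}(B,M,x)=0$. Second, row $k$ of $D$ is
$$D_k=\sum_{B,M}q_k(B,M)\,u_{\mathrm{top}_{t_k}(M)}+\sum_{B,M,l,x}c_{kl}(B,M,x)\,\chi_{M,x}(t_k)\chi_{M,x}(t_l)\big(u_x-u_{\mathrm{top}_{t_k}(M-x)}\big).\tag1$$
Third, for $M\ne\emptyset$,
$$\begin{aligned}\sum_{k\notin B}q_k(B,M)={}&\sum_{k\in B}\sum_{x\notin M}q_k(B-k,M+x)\,\chi_{M+x,x}(t_k)\\&+\sum_{k\ne l\in B}\ \sum_{x\ne y\notin M}c_{kl}(B-k-l,Q,x)\,\chi_{Q,x}(t_k)\,(\chi_{M+y,y}-\chi_{Q,y})(t_l),\end{aligned}\tag2$$
where $Q=M+x+y$ and all pairs are ordered.

By Lemma 6 and linearity, it suffices to construct these tests for one term $\varphi G_x$. Here $\varphi$ is a test for $(B,M)$, and $G_x$ is the switch of length $0$ for $i,j,x$. Write
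$$\varphi G_x=\frac{\varphi}{|M|}\big([i,j]-[j,i]\big)+\sum_{y\in M}\varphi\Big(\mathbf 1_{y=x}-\frac1{|M|}\Big)G_y.$$
Let $c_{ij}(B,M,y)$ be the coefficient of $G_y$. This accounts for the picks of $i$ and $j$ in the last sum. All other picks are recorded by letting $q_k(B',M')$ be the signed weight with which $k$ picks from $M'$ after exactly the agents in $B'$. The agents in $B$ count as having picked already. Then (1) adds up the picks, and (2) equates outgoing and incoming weight. We also note:

**(S)** The contribution of $\varphi G_x$ to $q$ lies in $V$ as a function of $t_i$ and of $t_j$. It changes sign when $i$ and $j$ exchange names.

**Lemma 7.** *$c_{ij}(B,M,x)=0$ whenever $|M|=3$.*

*Proof.* Let $N\setminus B=\{i,j,k\}$, apply $3$-probes to $B$, and set $t_i=t_k=t$. We compute modulo $V_2$ in both $t$ and $t_j$.

In (1) for row $i$, expand the terms with $|M|=1$ using (2). Any term that lies in $V_3$ for an agent of $B$, or in $V_2$ for $t$ or $t_j$, disappears. What remains is
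$$\sum_{|M|=3}\sum_{x\in M}\chi_{M,x}(t)\chi_{M,x}(t_j)\Big(c_{ij}(B,M,x)\big(u_x-u_{2(t)}\big)+c_{kj}(B,M,x)\big(u_{3(t_j)}-u_{3(t)}\big)\Big),$$
where $2(t)$ and $3(t)$ are the second and third house of $M$ under $t$. Row $k$ is obtained by exchanging $i$ and $k$.

By Lemma 5(a), we may compare the two rows separately for each $M=\{h,x,z\}$. Put $d=c_{ij}-c_{kj}$, and write $\chi_x$ for $\chi_{M,x}$. Modulo $V_2$, we have $\langle xhz\rangle=-\chi_h$. Entry $h$ of $D_i-D_k$ is therefore
$$d(h)\,\chi_h\otimes\chi_h+d(x)\big((\chi_h-\chi_z)\otimes\chi_x+\chi_x\otimes\chi_z\big)+d(z)\big((\chi_h-\chi_x)\otimes\chi_z+\chi_z\otimes\chi_x\big).$$
After substituting $\chi_h=-\chi_x-\chi_z$, the coefficient of $\chi_x\otimes\chi_x$ is $d(h)-d(x)$. So $d$ is constant on $M$. Since it sums to zero, $d=0$.

By Lemma 5(b), $c_{ij}=c_{kj}$ for every labeling of the three agents. Hence $c_{ij}=c_{kj}=-c_{jk}=-c_{ik}=c_{ki}=c_{ji}=-c_{ij}$. ∎

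### 4.3 The last two agents

For distinct agents $i,k$ and distinct houses $a,b$, let
$$w^{ab}_{ik}=q_i(N-i-k,\{a,b\}),\qquad\beta^{ab}_{ik}=c_{ik}(N-i-k,\{a,b\},a),\qquad\sigma_{ab}=\chi_{ab,a}-\chi_{ab,b}.$$

**Lemma 8.** *We have $w^{ab}_{ik}=w^{ab}_{ki}$ and*
$$\sum_{b\ne a}\beta^{ab}_{ik}=0\quad\text{after applying 2-probes to all of }N-i-k.\tag3$$
*Moreover, for distinct $i,j,k$ and fixed rankings of the remaining agents,*
$$w^{ab}_{ij}(t)-w^{ab}_{kj}(t)=\sigma_{ab}(t)\,\beta^{ab}_{ik}(t).\tag4$$
*In each term, $t$ is the ranking of whichever of $i,j,k$ is missing from the subscript.*

*Proof.* By (1), (2), and Lemma 7, up to terms that are constant in at least two agents other than $i$,
$$D_i=\frac12\sum_{l\ne i}\sum_{\{a,b\}}\Big((w^{ab}_{il}+w^{ab}_{li})(u_a+u_b)+\big(w^{ab}_{il}\sigma_i-w^{ab}_{li}\sigma_l+\beta^{ab}_{il}(1+\sigma_i\sigma_l)\big)(u_a-u_b)\Big),$$
where $\sigma_l=\sigma_{ab}(t_l)$. Set $t_i=t_k=t$ and apply $2$-probes to everyone else. Equal treatment gives
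$$\sum_{\{a,b\}}\big((w^{ab}_{ik}-w^{ab}_{ki})\sigma_{ab}(t)+2\beta^{ab}_{ik}\big)(u_a-u_b)=0.$$
The constant function and the $\sigma_{ab}$, one for each pair, are linearly independent. With Lemma 5(b), this proves the first two claims.

Now replace the probe of one agent $j$ by a functional with value $1$ on $\sigma_{ab}$ that vanishes on constants and on the $\sigma$ of all other pairs. In $D_i-D_k$, the terms for the pair of agents $\{i,k\}$ do not depend on $t$. Hence neither does
$$w^{ab}_{ij}(t)-w^{ab}_{kj}(t)-\sigma_{ab}(t)\big(\beta^{ab}_{ij}(t)-\beta^{ab}_{kj}(t)\big).$$
This expression vanishes when $t$ ranks $a$ first, so it is zero. By Lemma 5(b), it is also zero without probes. Summing over the cyclic permutations of $(i,j,k)$ gives $\beta^{ab}_{ij}+\beta^{ab}_{jk}+\beta^{ab}_{ki}=0$, and (4) follows. ∎

The next proof chooses a largest set of agents that can be probed without annihilating everything. Miyashita et al. (2026) make a similar extremal choice for probabilities of complete assignments.

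**Lemma 9.** *All $w^{ab}_{ik}$ and $\beta^{ab}_{ik}$ are zero.*

*Proof.* For given $a,b$, let $U$ be the span of the $\chi_{abx,x}$, and write $\sigma=\sigma_{ab}$. Since $\sigma\chi_{abx,x}=\langle xab\rangle-\langle xba\rangle$, both $U$ and $\sigma U$ lie in $V_3$. By (2) and the antisymmetry of $c$, each $w^{ab}_{ik}$ is a sum of terms of two kinds:

- (I) an element of $U$ in one argument, times a function of the other arguments;
- (II) $\chi_{Q,x}\otimes\chi_{Q,y}-\chi_{Q,y}\otimes\chi_{Q,x}$ in two arguments, where $Q=\{a,b,x,y\}$, times a function of the other arguments.

By (4), the same holds for $\sigma(t_j)\beta^{ab}_{ik}$, for every $j\notin\{i,k\}$.

Suppose that the lemma fails. Choose a set $K$ of maximum size, together with $n$-probes for its members, such that some $w^{ab}_{ik}$ or $\beta^{ab}_{ik}$ with $i,k\notin K$ remains nonzero.

*Step 1: $|K|\le n-3$.* Suppose that $K=N-i-k$. The probes annihilate all terms of kinds (I) and (II), and hence $w^{ab}_{ik}$. If we probe all of $K$ except one agent $j$, then $\sigma\beta^{ab}_{ik}$ becomes an element of $U$. So $\beta^{ab}_{ik}\in\sigma U\subseteq V$, and the last probe annihilates it. This contradicts the choice of $K$.

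From now on, the probes on $K$ have been applied, and all agents mentioned lie outside $K$. By maximality, all $w$ and $\beta$ lie in $V$ in each remaining argument. Equation (4) and the decomposition into terms (I) and (II) remain valid.

*Step 2: $\sigma(t_j)\beta^{ab}_{ik}$ is a sum of terms of kind (I).* By (4), $\beta^{ab}_{ik}$ lies in $X=V\cap\sigma V$ in each argument. Therefore so does $\sigma(t_j)\beta^{ab}_{ik}$.

Let $\Delta$ be the span of the differences $\chi_{abxy,x}-\chi_{abxy,y}$. We claim that $X\cap\Delta=\{0\}$. Take four rankings with a common beginning that end in $xyab$, $yxab$, $xyba$, and $yxba$. Evaluating at them with signs $+,-,-,+$ annihilates every $\chi_{M,z}$. On $\sigma\delta$ with $\delta\in\Delta$, it returns four times the coefficient of $\chi_{abxy,x}-\chi_{abxy,y}$ in $\delta$. So $\sigma\delta\in V$ implies $\delta=0$.

Hence there is a linear map that fixes $X\supseteq U$ pointwise and annihilates $\Delta$. Apply it in every argument. It fixes $\sigma(t_j)\beta^{ab}_{ik}$, preserves kind (I), and annihilates kind (II).

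*Step 3: $\beta=0$.* Fix $i,k$, and suppose that some $\beta^{ab}_{ik}$ is nonzero. Apply $3$-probes to as many further agents as possible while keeping $\beta^{ab}_{ik}\ne0$ for some $a,b$. Then, for all $a,b$, the function $\beta^{ab}_{ik}$ lies in $I_{ab}\cap V_3$ in each of the $r$ unprobed arguments.

Suppose that $r\ge2$, and expand $\beta^{ab}_{ik}$ in the basis of Lemma 5(c). The dual basis is given by evaluation at rankings $(x,a)$ and $(x,b)$. A set of agents cannot leave $\{a,b\}$ if two of them report such rankings with the same $x$. So the houses $x_1,\dots,x_r$ in each monomial are distinct. Modulo $V_2$, the monomial lies in $V_{abx_1}\otimes\dots\otimes V_{abx_r}$, and these triples intersect in exactly $\{a,b\}$. The summands of (3) thus lie in independent subspaces. By Lemma 5(b), each is zero, a contradiction.

Suppose that $r\le1$. By Step 1, there is an agent $j\notin K\cup\{i,k\}$ such that all other arguments are probed. Leave $j$ unprobed for the moment. Since $3$-probes annihilate $U$, Step 2 gives
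$$\beta^{ab}_{ik}=\sum_x\gamma_{abx}\big(\langle xab\rangle-\langle xba\rangle\big)$$
for suitable numbers $\gamma_{abx}$. A $3$-probe on $j$ would annihilate this, so $r=1$. The component of (3) in $V_{abx}$ is
$$\gamma_{abx}(\chi_{abx,b}-\chi_{abx,a})+\gamma_{axb}(\chi_{abx,x}-\chi_{abx,a}).$$
The two differences are linearly independent, so all $\gamma$ vanish. This is again a contradiction.

*Step 4: $w=0$.* By (4) and Step 3, $w^{ab}$ is unchanged when an agent in the subscript exchanges names with an agent outside the subscript. As $|N\setminus K|\ge3$, it follows that $w^{ab}$ is invariant under all renamings of $N\setminus K$.

By (S), the contribution of a switch between $i$ and $j$ is annihilated if $i$ or $j$ lies in $K$. Otherwise, its sum over all these renamings is zero. Hence $w^{ab}=0$.

Steps 3 and 4 contradict the choice of $K$. ∎

**Theorem 1.** *For every $n$, RSD is the only assignment rule for $n$ agents and $n$ houses that satisfies equal treatment of equals, support efficiency, and obvious strategyproofness.*

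*Proof.* RSD satisfies the axioms. For $n\le2$, the first two axioms determine the outcome at every profile. So let $n\geq3$, let $f$ satisfy the axioms, and put $D=f-\mathit{RSD}$. By Proposition 1, $D\in\mathcal G(N,H)$, so the results of this section apply.

We show by induction on $r\ge2$ that $q$ vanishes on sets of at most $r$ houses and $c$ vanishes on sets of at most $r+1$ houses. Lemmas 7 and 9, together with (2), give the case $r=2$.

Assume the claim for some $r<n$, and consider (2) with $|M|=r$. Its left side is zero. Fix distinct $k,l\in B$, apply $(r+2)$-probes to $B-k-l$, and compute modulo $V_{r+1}$ in $t_k$ and $t_l$. Only the terms with $c_{kl}$ and $c_{lk}$ survive. For $Q=M+x+y$, the functions $\chi_{Q,x}$ and $\chi_{Q,y}$ are independent modulo $V_{r+1}$. The coefficient of $\chi_{Q,x}(t_k)\chi_{Q,y}(t_l)$ is
$$c_{kl}(B-k-l,Q,y)-c_{kl}(B-k-l,Q,x).$$
By Lemma 5, this difference vanishes, also without probes. Since $c_{kl}$ sums to zero over $Q$, it vanishes on all sets of $r+2$ houses. If $r=n-1$, there are no such sets.

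Only the first sum on the right side of (2) is left. Applying $(r+1)$-probes to $B-k$ gives
$$\sum_{x\notin M}q_k(B-k,M+x)\,\chi_{M+x,x}(t_k)=0.$$
By Lemma 5, $q$ vanishes on all sets of $r+1$ houses. This completes the induction, and (1) gives $D=0$. ∎

None of the axioms can be dropped when $n\ge5$. A serial dictatorship violates only equal treatment, and the uniform rule violates only support efficiency. The rules of Basteck and Ehlers (2025) satisfy both of these axioms. The conclusion also cannot be strengthened to equality of lotteries over complete assignments (Pycia and Troyan, 2023a; Miyashita et al., 2026, Example 1).

## 5 Further Results

We now measure how much freedom remains under localizedness alone. Let $\mathcal K$ be the kernel of the matrix of Brandt et al. (2023). It consists of the matrix-valued functions with zero row and column sums that satisfy the equations of Definition 1. Small perturbations of RSD within $\mathcal K$ are nonnegative. Hence $\dim\mathcal K$ is the dimension of the polytope of rules that satisfy the three axioms.

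**Theorem 2.** *For $n\ge6$, we have $120^{-n}\,n!^{\,n-3}\le\dim\mathcal K\le n^8\,8^n\,n!^{\,n-3}$.*

As in Erdil (2014) and Basteck and Ehlers (2025), the lower bound uses perturbations that are triggered by the reports of unaffected agents.

*Proof of the lower bound.* Fix six houses $Z=\{a,b,c,d,z,z'\}$. Call a set $X$ of $n-2$ distinct rankings *good* if it consists of:

- for each $x\in\{a,b,c,d\}$, a ranking whose three best houses in $Z$ are $z,z',x$, in this order;
- for each $h\notin Z$, a ranking that prefers $h$ to all of $Z$.

When the rankings are chosen one after another, there are at least $n!/120$ options for each. So there are at least $(n!/120)^{n-2}/(n-2)!\ge120^{-n}n!^{\,n-3}$ good sets.

Agents who report a good set can pick in an order that leaves any given pair $\{x,y\}\subseteq\{a,b,c,d\}$. To see this, Pareto-improve the assignment of $H\setminus Z$ to the second group until it is efficient among them. It is then the outcome of some picking order. Next, the agents belonging to $x$ and $y$ take $z$ and $z'$, and the other two take their own houses.

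Define
$$v(t)=u_{\mathrm{top}_t(ab)}+u_{\mathrm{top}_t(cd)}-u_{\mathrm{top}_t(bc)}-u_{\mathrm{top}_t(da)}.$$
This vector vanishes at the best and at the worst of $a,b,c,d$ under $t$. Define $D^X(R)$ as a sum over all pairs $\{i,j\}$ such that the other agents report exactly $X$. Each pair adds $v(t_i)-v(t_j)$ to row $i$ and the negative to row $j$. Then $D^X$ is anonymous, localized, and has zero row and column sums.

If $v(t_i)-v(t_j)$ is nonzero at $x$, then among the four houses, $x$ is not both worst for $i$ and best for $j$. So there is a house $y$ among them such that $i$ prefers $x$ to $y$, or $j$ prefers $y$ to $x$. Leaving $\{x,y\}$ to $i$ and $j$ shows that RSD gives $x$ to $i$ with positive probability. Thus $D^X\in\mathcal K$.

Finally, take rankings $t,t'$ with $a$ first and $v(t)\ne v(t')$. They lie in no good set. At a profile consisting of $t$, $t'$, and $X$, only $D^X$ is nonzero. So the $D^X$ are linearly independent. ∎

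*Proof of the upper bound.* Let $D\in\mathcal K$. Entry $(i,h)$ of $D$ depends on $t_i$ only through the set of houses below $h$. By Möbius inversion, $D_i$ lies in $V$ as a function of $t_i$.

Choose $\mathcal B\subseteq\mathcal L$ such that restriction $V\to\mathbb R^{\mathcal B}$ is bijective. Then $|\mathcal B|\le n2^{n-1}$. Let $P_i$ replace a function of $t_i$ by the element of $V$ that agrees with it on $\mathcal B$. Let $\mathcal K_0\subseteq\mathcal K$ consist of the functions that vanish whenever at least three agents report rankings in $\mathcal B$. Its codimension is at most $n^2\binom n3|\mathcal B|^3n!^{\,n-3}\le n^88^nn!^{\,n-3}/48$.

For $D\in\mathcal K_0$, write $D=\sum_{J\subseteq N}D^J$, where $D^J=\prod_{k\in J}P_k\prod_{k\notin J}(1-P_k)D$. Then $D^J=0$ for $|J|\ge3$. The rows of $D^J$ outside $J$ vanish and its columns sum to zero, so only sets with $|J|=2$ contribute.

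Let $e_{ij}=-e_{ji}$ be row $i$ of $D^{\{i,j\}}$, so that $D_i=\sum_je_{ij}$. The vector $e_{ij}$ vanishes if a third agent reports a ranking in $\mathcal B$. When $i$ or $j$ swaps adjacent houses $a,b$, it changes by a multiple of $u_a-u_b$.

If $t_i=t_k$, then
$$e_{ij}=e_{kj}\ \text{ for all }j\notin\{i,k\},\qquad\text{and}\qquad e_{ik}=0.\tag5$$
For $t_j\in\mathcal B$, the first equation is $D_i=D_k$. It extends to all $t_j$ because both sides lie in $V$. The second equation then follows from $D_i=D_k$.

Suppose that $i$ and $j$ swap different pairs of houses. The mixed difference of $e_{ij}$ is then a multiple of two independent vectors, and hence zero (cf. Gibbard, 1977). So the effect of $j$ swapping $a,b$ depends on $t_i$ only through the order of $a$ and $b$, and symmetrically for $i$. It depends on the ranking of the swapping agent only through the set $T$ of houses above the pair.

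For each triple $(T,a,b)$, fix a ranking $t$ that begins with $T,a,b$, and let $t'$ arise by swapping $a$ and $b$. Since $e_{ij}=0$ when $t_i=t_j$, the function $D$ is determined by the values of the $e_{ij}$ at $(t_i,t_j)=(t,t')$. Each of these values is a multiple of $u_a-u_b$.

If a third agent $k$ prefers $a$ to $b$, then $e_{ij}(t,t')=e_{ij}(t_k,t')-e_{ij}(t_k,t)$. By (5), this value is unchanged when $i$ and $k$ exchange names. In the same way, $j$ can exchange names with any agent who prefers $b$ to $a$. So the value depends only on the triple, on the set of agents who prefer $a$ to $b$, and on the multiset of the other $n-2$ rankings. Hence
$$\dim\mathcal K_0\le n^22^n\cdot2^n\binom{n!+n-3}{n-2}\le n^48^nn!^{\,n-3}.$$
Adding the codimension proves the bound. ∎

## 6 Conclusion

The table summarizes what equal treatment of equals and support efficiency imply for $n$ agents and $n$ houses.

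| Size | Incentive axiom | Rules satisfying the axioms | Source |
|---|---|---|---|
| $n\le3$ | strategyproofness | only RSD | Bogomolnaia and Moulin (2001) |
| $n\le4$ | localizedness | only RSD | Ben Zaquen and Holzman (2026) |
| $n\ge5$ | strategyproofness | not only RSD | Basteck and Ehlers (2025) |
| $n\ge6$ | localizedness | dimension $n!^{\,n-3}$ up to a factor $2^{O(n)}$ | Theorem 2 |
| all $n$ | obvious strategyproofness | only RSD | Theorem 1 |

Our proofs assume equally many agents and houses. We leave open whether Theorem 1 extends to other markets, and whether it holds for mixtures of deterministic group strategyproof rules in place of OSP rules.
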